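# Filter Curves: What the Solutions of PEIRA and Self-Distillation Force on a Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

PEIRA and self-distillation with an optimal linear predictor learn the same canonical directions, weighted by two different spectral filters. Only self-distillation has stable collapse. We ask how much of a method's behavior is already determined by its filter. We attach a plane curve to each filter and show that it constrains every mini-batch rule that is stationary at the filtered representation, whether or not the rule is a gradient. The smallest batch that can learn a filter is the least degree of an algebraic curve containing the filter and the origin. It is three pairs for both methods, at every width. Every rule with the self-distillation filter inherits all the spurious equilibria of self-distillation and, if differentiable, ignores the second view to first order at collapse. We also characterize the filters that can be learned globally. Finally, the cubic Lyapunov functions used to analyze the two methods are the only three-pair losses that learn their filters. For PEIRA this yields an algorithm without matrix inversion or moving averages, with a global convergence rate.

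## 1 Introduction

Many self-supervised methods recover the leading canonical directions of two views and differ only in the variance they give each direction. Arbel, Terver and Ponce (2026) compute this *spectral filter* for two non-contrastive methods. A direction with canonical correlation $c$ receives variance $\sqrt c-\lambda$ under their PEIRA objective. Under self-distillation with an optimal ridge predictor it receives $f_+(c)^2$, where
$$f_\pm(c)=\tfrac12\big(|c|\pm\sqrt{c^2-4\lambda}\big).$$
Self-distillation also has unstable equilibria at amplitude $f_-$, equilibria with negatively correlated features, and a stable collapsed state. Both convergence proofs rest on a cubic Lyapunov function, although neither flow is polynomial.

We reverse this analysis: we fix the representation to be learned and ask what it forces on the learning rule. Could a better rule learn the self-distillation representation without its collapse? And why are both Lyapunov functions cubic? Both answers come from an algebraic curve attached to the filter. Our contributions are the following.

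1. We determine the exact batch size needed to learn a filter **(Proposition 4.1)**. It is two pairs for the spectral contrastive filter, three for PEIRA and self-distillation, and $a+b$ for the filter $c^{a/b}$.

2. We show that the spurious equilibria of both methods are forced by their filters **(Proposition 4.2)**, as is the failure of self-distillation near collapse **(Proposition 4.3)**. We characterize the filters for which global convergence is possible **(Proposition 4.4)**.

3. We prove that the two Lyapunov functions are the unique three-pair losses for their filters **(Proposition 5.1)**. For PEIRA, this loss controls the original objective and its flow converges globally at rate $1/t$, with no eigengap assumption **(Proposition 5.2)**.

## 2 Related work

**Unbiased spectral objectives.** Losses that are polynomial in second moments have unbiased mini-batch gradients. Examples are the spectral contrastive loss (HaoChen et al., 2021), the objective of Chapman et al. (2024), and orbital minimization (Ryu et al., 2025). Dai et al. (2026) sort existing objectives by their dependence on batch size. These works examine given objectives. Our lower bounds and uniqueness result concern all rules with a given solution.

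**Collapse in self-distillation.** Tian et al. (2021) found a collapse basin created by weight decay, and Tang et al. (2023) studied optimal predictors. Arbel et al. (2026) classified the equilibria for nonparametric encoders. The two filters and the two cubic polynomials studied here are theirs.

**Losses of several observations.** An expectation over $B$ independent samples is a polynomial of degree at most $B$ in their law (Halmos, 1946). Casalaina-Martin et al. (2017) combine this fact with algebraic geometry to bound the number of observations needed to elicit a statistic. Our lower bound starts from their idea. We add matching stable dynamics at every width, and we use the rest of the curve to obtain the collapse and uniqueness results.

## 3 From filters to curves

**Problems.** Fix the width $k\ge1$. A *problem* is a bounded exchangeable pair $(x,y)$ in $\mathbb R^d\times\mathbb R^d$, for some $d\geq 1$, normalized by $\mathbb E[xx^\top+yy^\top]=I$. The matrix $S=\mathbb E[xy^\top+yx^\top]$ has eigenvalues $c_1\ge\dots\ge c_d$, the correlations, and orthonormal eigenvectors $e_i$. An encoder $w\in\mathbb R^{k\times d}$ gives features $u=wx$ and $v=wy$, with
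$$N=\mathbb E[uu^\top+vv^\top]=ww^\top,\qquad \Sigma=\mathbb E[uv^\top+vu^\top]=wSw^\top .$$
This covers a last layer on frozen features and unrestricted encoders on a finite sample space. It also covers separate encoders for the two views, by placing the views in complementary coordinates and swapping them at random. For $0<\lambda<1$, the PEIRA objective is
$$\mathcal E(w)=-\tfrac12\operatorname{Tr}\big[\Sigma(N+\lambda I)^{-1}\big]+\tfrac\lambda2\operatorname{Tr}N .$$

**Filters.** A *filter* is a positive, strictly increasing, real-analytic function $m$ on a compact interval $J\subset(0,1]$ of positive length. We take $J\subset(\lambda^2,1]$ for PEIRA, and $J\subset(2\sqrt\lambda,1]$ with $\lambda<1/4$ for self-distillation.

Let $r=\min(k,d)$. A problem is *admissible* if $c_1,\dots,c_r\in J$ and, when $d>r$, $c_r>c_{r+1}$. Its *targets* are the encoders with
$$w^\top w=\sum_{i\le r}m(c_i)e_ie_i^\top .$$

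**Definition 3.1 (Rules).** A *$B$-pair rule* is a locally bounded Borel map $G:(\mathbb R^k\times\mathbb R^k)^B\to\mathbb R^k$. Its mean field, computed from $B$ independent pairs, is
$$F(w)=\mathbb E\big[G(u_1,v_1,\dots,u_B,v_B)\,x_1^\top\big].$$
The rule is *consistent* with $m$ if $F$ vanishes at every target of every admissible problem. It *learns* $m$ if, in addition, on each such problem every solution of $\dot w=-F(w)$ that starts near the target set converges to that set.

Consider any procedure that computes one vector per feature from the features of a batch and backpropagates these vectors. After relabeling pairs and views, its mean update has the form above. This includes the gradient of any $C^1$ function of the batch features, which we call a *$B$-pair loss*. It also includes stop-gradients, normalizations and predictors fitted on the batch.

The two population flows of Arbel et al. are included up to a change of time. Multiplying them by $\det(N+\lambda I)^2$ makes their coefficients polynomial in $N$ and $\Sigma$, and each factor can then be estimated from its own pair.

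**Curves.** A target feature with correlation $c$ has second moments $(n,\sigma)=(m(c),c\,m(c))$. These points trace an arc $\Gamma\subset\mathbb R^2$. By analyticity, a polynomial that vanishes on a subarc vanishes on $\Gamma$, and such polynomials form a prime ideal. By Bézout's theorem, this ideal is zero or is generated by one irreducible polynomial $p(n,\sigma)$.

**Definition 3.2 (Degree of a filter).** The degree $\beta(m)$ is the least degree of a nonzero polynomial vanishing on $\Gamma\cup\{(0,0)\}$. It equals $\deg p$ if $p(0,0)=0$, and $\deg p+1$ otherwise. It is infinite if there is no $p$. A filter of finite degree is *regular* if $m(c)$ is a simple root of $n\mapsto p(n,cn)$ for every $c\in J$.

| Filter $m(c)$ | Polynomial $p(n,\sigma)$ | $\beta(m)$ |
|---|---|---|
| $c$ (spectral contrastive) | $n^2-\sigma$ | $2$ |
| $\sqrt c-\lambda$ (PEIRA) | $n(n+\lambda)^2-\sigma$ | $3$ |
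| $f_+(c)^2$ (self-distillation) | $n(n+\lambda)^2-\sigma^2$ | $3$ |
| $c^{a/b}$, with $a,b$ coprime positive integers | $n^{a+b}-\sigma^a$ | $a+b$ |
| $c^\alpha$, with $\alpha>0$ irrational | none | $\infty$ |

The first four filters are regular. The values of $\partial_n[p(n,cn)]$ on their arcs are $n$, $2n(n+\lambda)$, $n^2-\lambda^2$ and $bn^{a+b-1}$, all positive.

## 4 Algebraic structure of consistent rules

### 4.1 Characterizing the batch size

**Proposition 4.1 (Exact batch size).** *Let $m$ be a filter and $k\geq1$. No rule with $B<\beta(m)$ learns $m$. If $m$ is regular, a polynomial rule with $B=\beta(m)$ learns it.*

Thus no loss built from interactions between two pairs can learn the representation of PEIRA or of self-distillation, whatever similarity function it uses. Three pairs suffice even when $k$ is in the thousands.

The lower bound persists with any number of views per sample. For the two cubic filters, it also persists if the rule only has to work for unrestricted encoders (Remark B.1).

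### 4.2 Characterizing the forced equilibria and collapse

Consistency concerns only the arc $\Gamma$, which may be very short. It nevertheless constrains the rule on the whole curve $p=0$.

**Proposition 4.2 (Forced equilibria).** *Suppose $p(0,0)=0$, and let a $B$-pair rule be consistent with $m$. On every problem, admissible or not, $F$ vanishes at*
$$w=\sum_{i\in D}\sqrt{n_i}\,q_ie_i^\top$$
*whenever $|D|\le k$, the $q_i\in\mathbb R^k$ are orthonormal, $n_i>0$ and $p(n_i,c_in_i)=0$. If $B<\deg p$, this holds for arbitrary $n_i>0$.*

For PEIRA the condition reads $n_i=\sqrt{c_i}-\lambda$. For self-distillation it reads $\sqrt{n_i}=f_\pm(c_i)$, with $c_i$ of either sign. These are the families in Propositions 4.3 and 4.1 of Arbel et al., so no consistent rule can remove any of their equilibria.

The filter also constrains the motion between equilibria.

**Proposition 4.3 (Collapse under the self-distillation filter).** *Let a rule of any batch size be consistent with $m=f_+^2$.*

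*(a) On every problem with $d=1$ and correlation $c\geq2\sqrt\lambda$, every solution with $\|w_0\|<f_-(c)$ satisfies $\|w_t\|<f_-(c)\le2\lambda/c$ at all later times.*

*(b) If the rule is $C^1$, there is a $k\times k$ matrix $A$, independent of the problem, such that $F(w)=Aw+o(\|w\|)$ on every problem with $\mathbb Ex=0$.*

By (b), the linear stability of collapse cannot depend on the correlations. A rule that damps small features at a linear rate when the views are independent therefore has stable collapse on every centered problem. PEIRA's linearization, by contrast, is proportional to $w(\lambda^2I-S)$. Removing the stop-gradient could not have produced this dependence on $S$ without a change of filter.

The next result identifies the filters for which global convergence is possible. When $d\ge k$, call $w$ *nondegenerate* if $we_1,\dots,we_k$ are linearly independent.

**Proposition 4.4 (Global learnability).** *For a regular filter, the following are equivalent.*

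*(i) Some consistent rule drives every nondegenerate initialization to the target set, on every admissible problem with $d\ge k$ and all correlations in $J$.*

*(ii) For every $c\in J$, the only positive root of $n\mapsto p(n,cn)$ is $m(c)$.*

PEIRA satisfies (ii), and self-distillation does not.

**Sketch of proofs.** We place a given distribution in an affine family whose parameters include the second moments of the features. On this family the mean update is a polynomial of degree at most $B$. Consistency makes it vanish on a product of arcs, so it lies in the ideal generated by copies of $p$ (Appendix A). The negative statements follow from this factorization. The positive statements use explicit rules (Appendix B).

## 5 Learning from three pairs

### 5.1 The Lyapunov functions are the only losses

Write $\hat N_j=u_ju_j^\top+v_jv_j^\top$ and $\hat\Sigma_j=u_jv_j^\top+v_ju_j^\top$. The Lyapunov functions of Arbel et al. (Appendix B.3) are
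$$L^\kappa=\tfrac13\operatorname{Tr}\big[(N+\lambda I)^3\big]-\tfrac1{\kappa+1}\operatorname{Tr}\big[\Sigma^{\kappa+1}\big],$$
with $\kappa=0$ for PEIRA and $\kappa=1$ for self-distillation. Each is the expectation of the three-pair loss
$$\ell^\kappa=\tfrac13\operatorname{Tr}\prod_{j=1}^3(\hat N_j+\lambda I)-\tfrac1{\kappa+1}\operatorname{Tr}\prod_{j=1}^{\kappa+1}\hat\Sigma_j .$$

**Proposition 5.1 (Uniqueness).** *A three-pair loss $\ell$ learns the PEIRA filter ($\kappa=0$) or the self-distillation filter ($\kappa=1$) if and only if there are constants $\alpha>0$ and $\alpha_0$ such that*
$$\mathbb E\,\ell=\alpha L^\kappa+\alpha_0$$
*for every bounded exchangeable law of the features.*

The loss is only assumed to be $C^1$. That its expectation is rotation invariant and depends only on second moments is part of the conclusion.

### 5.2 Optimizing PEIRA without an inverse

Proposition 5.1 singles out the following stochastic step, with step size $h$:
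$$\hat C=(\hat N_2+\lambda I)(\hat N_3+\lambda I),\qquad w\leftarrow w+h\big[(v_1-\hat Cu_1)x_1^\top+(u_1-\hat Cv_1)y_1^\top\big].\tag{1}$$
Applying $\hat C$ to a vector costs $O(k)$, and no statistics are stored. The mean flow is
$$\dot w=-\tfrac12\nabla L^0(w)=wS-(N+\lambda I)^2w.\tag{2}$$

Consider an arbitrary problem. Let $s$ be the number of indices $i\le\min(k,d)$ with $c_i>\lambda^2$. Put $m_i=\sqrt{c_i}-\lambda$ for $i\le s$, and $m_i=0$ for $i>s$. Let $\delta_i(w)$ be the squared distance from $we_i$ to the span of $we_1,\dots,we_{i-1}$, and define
$$\mathcal D(w)=\tfrac12\Big[\|w\|_F^2-\sum_{i\le s}m_i\Big(1+\log\frac{\delta_i(w)}{m_i}\Big)\Big].$$
This is finite exactly when $we_1,\dots,we_s$ are linearly independent.

**Proposition 5.2 (Global guarantees).**

*(a) Every encoder satisfies*
$$\mathcal E(w)-\min\mathcal E\le\frac{L^0(w)-\min L^0}{2\lambda}.$$

*(b) If $\mathcal D(w_0)<\infty$, the flow (2) satisfies*
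$$\mathcal E(w_t)-\min\mathcal E\le\frac{\mathcal D(w_0)}{2\lambda t}\qquad\text{for all }t>0.$$

*(c) For such $w_0$ and any $\delta\in(0,1)$, there is an $\varepsilon>0$ with the following property. For every $T\ge1$, the iterates of (1) with $h=\varepsilon/\sqrt T$ satisfy, with probability at least $1-\delta$,*
$$\frac1T\sum_{j<T}\big(\mathcal E(w_j)-\min\mathcal E\big)\le\frac{\mathcal D(w_0)+2}{2\lambda\varepsilon\sqrt T}.$$

Repeated correlations are allowed. If $w_0$ has independent $\mathcal N(0,1/d)$ entries, then $d\,\delta_i\sim\chi^2_{k-i+1}$, which gives $\mathbb E\,\mathcal D(w_0)\le k(1+\frac12\log d)$.

The proof of (a) also applies when $S$ is a compact operator. It therefore covers every square-integrable encoder in the setting of Arbel et al., including neural networks, with both minima taken over all such encoders.

**Sketch of proofs.** For uniqueness, the factorization determines the loss on laws where $N$ and $\Sigma$ commute. The remaining difference is a cubic form that vanishes to second order there, and every law is a sum of two signed measures with commuting moments. For convergence, $\mathcal D$ decreases at a rate at least the excess loss. Appendix C gives the details.

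## 6 Conclusions

The curve of a filter determines the batch size needed to learn it and the equilibria that accompany it. It shows that the failure of self-distillation near collapse belongs to the representation being learned, and it explains why both Lyapunov functions are cubic.

**Limitations.** The lower bounds concern exact consistency and rules without memory. They do not cover moving averages or predictors trained at finite speed, and an approximation of a filter can have a different curve. Apart from Remark B.1, they require the rule to work for all linear problems. The barrier in Proposition 4.3(a) is proved for one-dimensional inputs. The convergence rates use whitened linear encoders, and the constant $\varepsilon$ in Proposition 5.2(c) depends on the problem. We report no experiments.

**Future work.** The globally convergent rule of Proposition 4.4 uses a batch that grows with $k$. We do not know whether this can be avoided for every filter satisfying (ii).

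## Appendix A. General proof strategy

Write $\zeta_i=(n_i,\sigma_i)$. Polynomials may have matrix coefficients.

**Lemma A.1 (Division).** *Let $\Psi(t,\zeta_1,\dots,\zeta_r)$ be a polynomial of degree at most $B$ that vanishes on $[0,t_0]\times\Gamma_1\times\dots\times\Gamma_r$, where $t_0>0$ and the $\Gamma_i$ are subarcs of $\Gamma$. If there is no $p$, or if $B<\deg p$, then $\Psi=0$. Otherwise there are polynomials $A_i$ with*
$$\Psi=\sum_{i\le r}A_i(t,\zeta)\,p(\zeta_i),\qquad \deg A_i\le B-\deg p.\tag{3}$$

*Proof.* Fix a graded monomial order. Call a monomial in $\zeta_i$ *reduced* if the leading monomial of $p(\zeta_i)$ does not divide it. If there is no $p$, call all monomials reduced. Reduced monomials are linearly independent on $\Gamma_i$, because a nonzero polynomial vanishing there is a multiple of $p$, whose leading monomial is not reduced.

The division algorithm gives (3) up to a remainder. The remainder is a combination of products of a power of $t$ and one reduced monomial in each $\zeta_i$. These products are linearly independent on the product set, so the remainder is zero. ∎

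We now build the family of laws. Let $\pi$ be the law of a bounded exchangeable pair $(X,Y)$ in $\mathbb R^d\times\mathbb R^d$. Suppose that $\mathbb E[XX^\top+YY^\top]$ and $\mathbb E[XY^\top+YX^\top]$ are diagonal, with entries $\zeta_i^0=(n_i^0,\sigma_i^0)$. Let $b_i$ be the standard basis, let $r=\min(k,d)$, and let $W=\sum_{i\le r}q_ib_i^\top$ with orthonormal $q_i$.

Fix $R>0$ with $R^2\ge2k\max_Jm$. All variables $\xi$ below are independent uniform signs. Let $\mu_i^{=}$ be the law of $(\xi Rb_i,\xi Rb_i)$, and let $\mu_i^\perp$ be the law of $(\xi Rb_i,\xi'Rb_i)$. Define
$$\nu_i(n,\sigma)=\frac{\sigma\mu_i^{=}+(n-\sigma)\mu_i^\perp-n\delta_0}{2R^2},\qquad \pi_0=\tfrac12\delta_0+\tfrac12\operatorname{Law}\Big(\sum_{j>r}\xi_jb_j,\sum_{j>r}\xi_j'b_j\Big),$$
$$\pi_{t,\zeta}=t\pi+(1-t)\pi_0+\sum_{i\le r}\nu_i(\zeta_i-t\zeta_i^0).\tag{4}$$
The signed measure (4) has mass one, is affine in $(t,\zeta)$, and equals $\pi$ at $(1,\zeta^0)$. Hence
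$$\Psi(t,\zeta)=\int G(WX_1,WY_1,\dots,WX_B,WY_B)\,X_1^\top\,d\pi_{t,\zeta}^{\otimes B}$$
is a polynomial of degree at most $B$. Its restriction $\Psi(0,\cdot)$ does not depend on $\pi$.

**Lemma A.2 (Factorization).** *If $G$ is consistent with $m$, then $\Psi$ satisfies the conclusion of Lemma A.1.*

*Proof.* The moment matrices of (4) are diagonal. Their entries are $\zeta_i$ for $i\le r$ and $(tn_j^0+1-t,\ t\sigma_j^0)$ for $j>r$.

Let each $\zeta_i$ range over a compact subarc on which $c<1$. There $\sigma_i$ and $n_i-\sigma_i$ are bounded below by a positive constant. So the coefficients of $\mu_i^=$ and $\mu_i^\perp$ in (4) are positive for small $t\geq0$. The $\nu_i$ remove mass at most $k\max m/(2R^2)\le1/4$ from the origin, and $(1-t)\pi_0$ supplies at least that much when $t\le 1/2$. Thus (4) is a probability law.

For small $t$, the coordinates $j>r$ have correlation below $\min J$. Let $C=\mathbb E[XX^\top+YY^\top]$ under (4). Then $(C^{-1/2}X,C^{-1/2}Y)$ is an admissible problem, $WC^{1/2}$ is one of its targets, and the mean field there is $\Psi(t,\zeta)C^{-1/2}$. This vanishes by consistency, so Lemma A.1 applies. ∎

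## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1

**Lower bound.** Let $G$ be consistent, with $B<\beta(m)$. Take $d=1$ and $t=0$, so that (4) is $\delta_0+\nu_1(\zeta)$. The polynomial $\Psi(0,\zeta)$ vanishes on $\Gamma$. It also vanishes at $\zeta=0$, where $X=0$ almost surely. It is therefore identically zero, for every allowed $R$.

Fix $\zeta\in\Gamma$ with $c<1$, and let $w^\star$ be the target of the corresponding problem, as in Lemma A.2. Multiplying the inputs by $\theta>1$ gives the same construction with $(\theta R,\theta^2\zeta)$ in place of $(R,\zeta)$. Hence $\theta w^\star$ is an equilibrium of the original problem for every $\theta>1$, and $G$ does not learn $m$.

**Upper bound.** Let $\tilde p=p$ if $p(0,0)=0$, and $\tilde p=np$ otherwise. By regularity, we can choose its sign so that $\partial_n[\tilde p(n,cn)]>0$ along $\Gamma$. Write $\tilde p=n\mathsf a-\sigma\mathsf b$, with polynomials $\mathsf a,\mathsf b$ of degree at most $\beta-1$. Since $\Gamma$ lies on no line through the origin, $\beta\ge2$. Reading $n^i\sigma^j$ as $N^i\Sigma^j$, set
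$$F(w)=\mathsf a(N,\Sigma)\,w-\mathsf b(N,\Sigma)\,wS+\gamma(\Sigma w-NwS).\tag{5}$$
The last term is a matrix form of Krasulina's (1969) update, and acts on $w^\top w$ as Brockett's (1991) double bracket.

To realize (5) with $\beta$ pairs, replace $w$ and $wS$ by $2u_1$ and $2v_1$. In each product, replace the factors $N,\Sigma$ by estimates $\hat N_j,\hat\Sigma_j$ with distinct indices $j\ge2$. The targets are zeros of (5), because $\mathsf a=c\,\mathsf b$ on $\Gamma$.

Let $M=w^\top w$. Since $w^\top N^i\Sigma^jw=M^{i+1}(SM)^j$, the equation $\dot M=-w^\top F-F^\top w$ is polynomial in $M$ and $S$. Work in the basis $(e_i)$. At the targets, $M=\operatorname{diag}(n_i)$, with $n_i=m(c_i)$ for $i\le r$ and $n_i=0$ otherwise.

Near the targets, $M$ moves on the manifold of positive semidefinite matrices of rank $r$. Its tangent space consists of the symmetric $\Delta$ with $\Delta_{ij}=0$ for $i,j>r$. At diagonal matrices, the derivative of a word in $M$ and $S$ acts entrywise. The linearization is therefore $\dot\Delta_{ij}=-\mu_{ij}\Delta_{ij}$, with
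$$\mu_{ij}=\mu^0(n_i,c_i;n_j,c_j)+\gamma(n_i-n_j)(c_i-c_j),$$
where the polynomial $\mu^0$ depends only on $\mathsf a$ and $\mathsf b$. The second term comes from differentiating $2MSM-M^2S-SM^2$.

*Case $i,j\le r$.* If $c_i=c_j$, the scalar computation gives $\mu^0=2\partial_n[\tilde p(n,cn)]>0$. So $\mu^0>0$ in a neighborhood of the diagonal of $J\times J$. The product $(m(c)-m(c'))(c-c')$ is nonnegative, and is bounded away from zero outside that neighborhood. Hence $\mu_{ij}>0$ on all of $J\times J$ for large $\gamma$.

*Case $i\le r<j$.* The words above begin and end with $M$, and $n_j=0$. So only differentiation of the last $M$ in each word contributes, which gives $\mu^0=2\mathsf a-(c_i+c_j)\mathsf b$ evaluated at $(n_i,c_in_i)$. Thus
$$\mu_{ij}=(\mathsf b+\gamma n_i)(c_i-c_j),$$
which is positive once $\gamma>\max_\Gamma|\mathsf b|/n$.

One value of $\gamma$ works for all admissible problems. The target value of $M$ is then exponentially stable, so nearby encoders converge to the target set. ∎

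**Remark B.1 (Stronger forms of the lower bound).** The laws $\mu_1^=$ and $\mu_1^\perp$ extend to any number of views, all equal or all independent. The same proof therefore applies to rules that see more views of each sample.

Next suppose that $p(0,0)=0$, $1\in J$ and $k\ge2$. Require consistency only for unrestricted encoders on finite sample spaces. Take a space with $k-1$ components of equal mass, with both views always in the same component. Of these, $k-2$ are single points. The last is $\{-1,0,1\}$, with conditional law
$$\mathbb P(1,1)=\mathbb P(-1,-1)=\tfrac{c\rho}2,\qquad \mathbb P(\pm1,0)=\mathbb P(0,\pm1)=\tfrac{(1-c)\rho}2,$$
and the remaining mass at $(0,0)$. For $c<1$ and small $\rho>0$, the correlations are $1$ with multiplicity $k-1$, then $c$, then $(c-\rho)/(1-\rho)<c$.

Encode the $j$th component by $\sqrt{(k-1)m(1)/2}\;q_j$, and add $Raq_k$ at the state $a\in\{-1,0,1\}$. This encoder is a target when $n=2R^2\rho/(k-1)$ equals $m(c)$. For fixed large $R$, the features are fixed and the law is affine in $(n,cn)$. So the mean update at each state is a polynomial of degree at most $B$ vanishing on $\Gamma$. If $B<\deg p$, it vanishes identically. Varying $R$ with $(\rho,c)$ fixed again gives a line of equilibria through a target.

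### B.2 Proof of Proposition 4.2

Let $X$ have the following coordinates: first $\sqrt{n_i}\,e_i^\top x$ for $i\in D$, then $k-|D|$ zeros, then $e_j^\top x$ for $j\notin D$. Define $Y$ likewise from $y$. Complete the $q_i$ to an orthonormal basis, so that $WX=wx$.

Each of the first $k$ moment pairs is $(n_i,c_in_i)$ or $(0,0)$, and so is a zero of $p$. Lemma A.2 gives $\mathbb E[GX_1^\top]=\Psi(1,\zeta^0)=0$. Since $x$ is a linear function of $X$, it follows that $F(w)=0$. If $B<\deg p$, then $\Psi=0$ whatever the $n_i$ are. ∎

### B.3 Proof of Proposition 4.3

Take $d=1$ and write $w=\theta q$, with $\theta>0$ and $\|q\|=1$. Lemma A.2, applied to $(X,Y)=\theta(x,y)$ and $W=q$, gives
$$\theta F(\theta q)=A_1(1,\zeta^0)\,p(\zeta^0),\qquad \zeta^0=(\theta^2,c\theta^2).\tag{6}$$
Here the polynomial $A_1=\Psi/p$ depends on $\theta$ and $q$. Its coefficients are fixed linear functions of those of $\Psi$.

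**(a)** For $\theta\le1$, the measures defining (4) have uniformly bounded support and total variation. Since $G$ is locally bounded, the coefficients of $\Psi$ and $A_1$ are bounded uniformly in $\theta$ and $q$. So while $n=\|w\|^2\le1$,
$$|\dot n|\le C\,|p(n,cn)|\le C'\,|n-f_-(c)^2|.$$
By Grönwall's inequality, $n$ cannot reach $f_-(c)^2<1$ in finite time. Finally, $f_-=\lambda/f_+\le2\lambda/c$.

**(b)** Let $G_u$ and $G_v$ be the derivatives of $G$ at zero with respect to $u_1$ and $v_1$. On a centered problem, the constant term and the other pairs contribute nothing at first order. Hence
$$F(w)=\tfrac12(G_uw+G_vwS)+o(\|w\|).$$
Let $\theta\to0$ in (6), with $q$ fixed. By continuity of $G$, the coefficients of $\Psi(t,\zeta)$ converge to those of $\Psi(0,\zeta)$, which does not depend on the problem. So $A_1(1,\zeta^0)$ has a limit independent of $c$.

Also $p(\zeta^0)=\lambda^2\theta^2+O(\theta^4)$. Therefore $(G_u+cG_v)q$ is independent of $c$ for every $q$. Thus $G_v=0$, and we take $A=G_u/2$. ∎

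### B.4 Proof of Proposition 4.4

**(i) implies (ii).** Let $n'\ne m(c)$ be another positive root. Take a problem with $d=k$ and $S=cI$. Lemma A.2, applied to $\sqrt{n'}(x,y)$, shows that $\sqrt{n'}I$ is an equilibrium. It is nondegenerate and is not a target.

**(ii) implies (i).** Write $\phi(n,c)=p(n,cn)=\sum\phi_{ij}n^ic^j$. By (ii) and regularity, we may choose the sign of $p$ so that $\phi(n,c)$ has the sign of $n-m(c)$ for $n>0$ and $c\in J$. For $w$ of rank $k$, put $P=\Sigma N^{-1}$ and
$$F_0(w)=Pw-wS+\sum\phi_{ij}N^iP^jw.$$
For a large integer $l$, the field $F=\det(N)^lF_0$ has coefficients polynomial in $N$ and $\Sigma$, and vanishes when $N$ is singular. It is thus the mean field of a consistent rule.

Let $\Pi$ be the projector onto the row space of $w$, and let $\tilde S=\Pi S\Pi$. On the row space, let $(n_a,g_a)$ and $(\tilde c_b,h_b)$ be orthonormal eigenpairs of $M=w^\top w$ and $\tilde S$. All the $\tilde c_b$ lie in $J$. Since $Pw=w\tilde S$,
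$$F_0=-wS(I-\Pi)+w\Phi,\qquad \Phi=\sum_{a,b}\phi(n_a,\tilde c_b)\,g_ag_a^\top h_bh_b^\top .$$

Follow $\dot w=-F_0(w)$. For the unit eigenvector $z=wg_a/\sqrt{n_a}$ of $N$,
$$z^\top\dot Nz=-2n_a\sum_b\phi(n_a,\tilde c_b)(g_a^\top h_b)^2 .$$
This is positive if $n_a<\min m$ and negative if $n_a>\max m$. So the spectrum of $N$ stays in a compact subset of $(0,\infty)$. The flow exists for all positive times, and $F$ has the same trajectories and limits.

The flow has the form $\dot w=wS-C(t)w$. Hence $w_t=Z_tw_0e^{tS}$ with $Z_t$ invertible. By nondegeneracy and the gap, the row space converges to $E=\operatorname{span}(e_1,\dots,e_k)$. The limit set $\Omega$ is therefore compact and invariant, and consists of rank-$k$ encoders with row space $E$.

On $\Omega$, the operator $\tilde S=S|_E$ is constant. The function
$$V=\|M|_E-m(S|_E)\|_F^2=\sum_{a,b}\big(n_a-m(\tilde c_b)\big)^2(g_a^\top h_b)^2$$
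satisfies
$$\dot V=-4\sum_{a,b}n_a\big(n_a-m(\tilde c_b)\big)\phi(n_a,\tilde c_b)(g_a^\top h_b)^2,$$
which is negative unless $V=0$. At a maximizer of $V$ on $\Omega$, invariance gives $\dot V=0$. So $V=0$ on $\Omega$, and $\Omega$ consists of targets. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 5.1

Here $p=n(n+\lambda)^2-\sigma^{\kappa+1}$.

**Sufficiency.** The field $\frac12\nabla L^\kappa$ is (5) with $\mathsf a=(n+\lambda)^2$, $\mathsf b=\sigma^\kappa$ and $\gamma=0$. For this field, $w^\top F=M(M+\lambda I)^2-(MS)^{\kappa+1}$. Put $\sigma_i=c_in_i$. Using $p(n_i,\sigma_i)=0$, the multipliers of Appendix B.1 are
$$\mu_{ij}=(\sigma_i+\sigma_j)^\kappa(n_i+n_j)\frac{c_i-c_j}{n_i-n_j}>0\qquad\text{when }n_i\ne n_j.$$
When $n_i=n_j>0$, they are positive by regularity. So $L^\kappa$ learns the filter.

**Necessity.** Subtract a constant so that $\ell(0)=0$. For a feature law $\pi$, write $\mathcal L(\pi)=\int\ell\,d\pi^{\otimes3}$. Put
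$$l(n,\sigma)=\tfrac13\big((n+\lambda)^3-\lambda^3\big)-\frac{\sigma^{\kappa+1}}{\kappa+1},\qquad\text{so that}\qquad \tau\frac{d}{d\tau}\,l(\tau\zeta)=p(\tau\zeta).$$

*Step 1: laws with commuting moments.* Fix an orthonormal basis $q=(q_i)$ of $\mathbb R^k$. Let $\pi$ have $N$ and $\Sigma$ diagonal in this basis, with entries $\zeta_i^0$. Apply Lemma A.2 with $d=k$ and $(X,Y)=(W^\top u,W^\top v)$.

Since $B=\deg p$, the $A_i$ are constants. Setting $t=0$ shows that they do not depend on $\pi$. If $\pi^\tau$ is the law of $\sqrt\tau(u,v)$, we obtain
$$2\tau\frac d{d\tau}\mathcal L(\pi^\tau)=\sum_i\operatorname{Tr}(A_iW^\top)\,p(\tau\zeta_i^0).$$
Integrating from $0$ to $1$ gives $\mathcal L(\pi)=\sum_i\alpha_i\,l(\zeta_i^0)$, where the $\alpha_i$ depend only on the basis. Taking features on the line through $q_i$ shows that $\alpha_i=\alpha(q_i)$ depends only on that line.

The polynomial $l$ is not a multiple of $p$, so $l(m(c),cm(c))\ne0$ for some $c\in J$. On a one-dimensional problem with this correlation, the targets form a sphere of critical points. The loss at the target in direction $q_1$ is $\alpha(q_1)\,l(m(c),cm(c))$. If $k\geq2$, the sphere is connected, so $\alpha$ is constant. If $k=1$, there is only one line. Hence
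$$\mathcal R=\mathcal L-\alpha\,(L^\kappa-k\lambda^3/3)$$
vanishes on every law with commuting moments. It is also the expectation of a consistent three-pair loss.

*Step 2: signed measures.* Let $\mathcal M$ be the space of compactly supported signed measures on $\mathbb R^k\times\mathbb R^k$ that are invariant under swapping the views. Write $\mathcal R(\pi)=\mathcal T(\pi,\pi,\pi)$, with $\mathcal T$ symmetric and trilinear on $\mathcal M$. Let $\mathcal M_q$ be the subspace on which $N$ and $\Sigma$ are diagonal in the basis $q$.

Given $\eta\in\mathcal M_q$, let $\omega$ be the sum of the images of $|\eta|$ under the $2^k$ sign changes of this basis. Then $\omega\in\mathcal M_q$, and $\eta+\tau\omega\ge0$ for all $\tau\ge1$. So a homogeneous polynomial form that vanishes on the probability laws in $\mathcal M_q$ vanishes on all of $\mathcal M_q$. In particular, $\mathcal T=0$ on $\mathcal M_q^3$.

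*Step 3: the differential vanishes.* Let $\pi\in\mathcal M_q$ be a probability law whose moment pairs lie on $\Gamma$, with distinct correlations $c_i$. The functional $\mathcal T(\pi,\pi,\cdot)$ vanishes on $\mathcal M_q$. It is therefore a combination of the functionals defining that subspace:
$$\mathcal T(\pi,\pi,\eta)=\sum_{i<j}\big(a_{ij}N_{ij}(\eta)+b_{ij}\Sigma_{ij}(\eta)\big).$$

The law $\pi$ is the feature law of a target with $d=k$. So $\mathcal R$ is stationary when the features are multiplied by $I+\epsilon Z$, for any matrix $Z$. By the chain rule,
$$\sum_{i<j}\big[Z_{ij}n_j(a_{ij}+c_jb_{ij})+Z_{ji}n_i(a_{ij}+c_ib_{ij})\big]=0 .$$
As $c_i\neq c_j$, this forces $a_{ij}=b_{ij}=0$.

Now let $\pi$ be any probability law in $\mathcal M_q$, and fix $\eta\in\mathcal M$. Form the family (4) in the coordinates $q$. The polynomial $\mathcal T(\pi_{t,\zeta},\pi_{t,\zeta},\eta)$ has degree at most two. By the preceding paragraph, it vanishes for small $t$ when the $\zeta_i$ lie on disjoint compact subarcs with $c<1$. Lemma A.1 shows that it is zero. Together with Step 2, this gives
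$$\mathcal T(\pi,\pi,\cdot)=0\qquad\text{for every basis }q\text{ and every }\pi\in\mathcal M_q.\tag{7}$$

*Step 4: arbitrary laws.* Let $\pi$ be any bounded exchangeable law. Let $\eta_1$ be the sum of its images under $(u,v)\mapsto(u,0)$ and $(u,v)\mapsto(0,v)$, and let $\eta_2=\pi-\eta_1$. Then $\Sigma(\eta_1)=0$ and $N(\eta_2)=0$, so each of $\eta_1,\eta_2$ lies in some $\mathcal M_q$.

Every term in the expansion of $\mathcal R(\eta_1+\eta_2)$ has a repeated argument, and so vanishes by (7). Thus $\mathcal R=0$. Finally, if $\alpha\le0$, the targets of a one-dimensional problem do not attract in the radial direction. So $\alpha>0$. ∎

### C.2 Proof of Proposition 5.2

Let $n_1\ge\dots\ge n_k$ be the eigenvalues of $N$.

**(a)** For $n_i>0$, let $\rho_i$ be the Rayleigh quotient of $S$ at the corresponding right singular vector of $w$. For a continuous weight $\omega\ge0$, set
$$L_\omega(w)=\sum_{i:\,n_i>0}\int_0^{n_i}\omega(z)\big((z+\lambda)^2-\rho_i\big)\,dz .$$
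Ky Fan's inequality gives $\sum_{i\le j}\rho_i\le\sum_{i\le j}c_i\le\sum_{i\le j}(m_i+\lambda)^2$ for every $j$ up to the rank of $w$. The numbers $\int_0^{n_i}\omega$ are nonnegative and nonincreasing in $i$. Summation by parts therefore gives the first inequality in
$$L_\omega(w)\ge\sum_{i\le k}\int_0^{n_i}\omega(z)\big((z+\lambda)^2-(m_i+\lambda)^2\big)dz\ge\sum_{i\le k}\int_0^{m_i}\omega(z)\big((z+\lambda)^2-(m_i+\lambda)^2\big)dz .$$
The second holds because the integrand is nonpositive before $m_i$ and nonnegative after it. Both are equalities at $w^\star=\sum_{i\le s}\sqrt{m_i}\,q_ie_i^\top$, so $w^\star$ minimizes every $L_\omega$.

The weight $1$ gives $L^0$ up to a constant, and the weight $\lambda^2/(z+\lambda)^2$ gives $2\lambda\mathcal E$. Their difference is also a nonnegative weight. So $w^\star$ minimizes $L^0$, $\mathcal E$ and $L^0-2\lambda\mathcal E$, which proves (a).

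**(b)** We track leading minors, a classical device for power and QR flows (Helmke and Moore, 1994). Since $\|w\|_F^2\ge\sum_{i\le s}\delta_i$ and $z-1-\log z\ge0$, we have $\mathcal D\ge0$.

For $j\le s$, let $W_j=(we_1,\dots,we_j)$ and $V_j=\det(W_j^\top W_j)=\delta_1\cdots\delta_j$. Along (2),
$$\dot W_j=W_j\operatorname{diag}(c_1,\dots,c_j)-(N+\lambda I)^2W_j,$$
so $W_j$ keeps full column rank. If $\Pi_j$ is the projector onto its range, then
$$\tfrac12\tfrac d{dt}\log V_j=\sum_{i\le j}c_i-\operatorname{Tr}\big[\Pi_j(N+\lambda I)^2\big]\ge\sum_{i\le j}\big(c_i-(n_i+\lambda)^2\big).$$

Moreover $\sum_{i\le s} m_i\log\delta_i=\sum_{j\le s}(m_j-m_{j+1})\log V_j$, and these coefficients are nonnegative. We also have $\frac12\frac d{dt}\|w\|_F^2=\operatorname{Tr}\Sigma-\sum_in_i(n_i+\lambda)^2$. Combining these,
$$\dot{\mathcal D}\le\operatorname{Tr}\Sigma-\sum_{i\le s}m_ic_i+\sum_{i\le k}(n_i+\lambda)^2(m_i-n_i).$$
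By convexity, $(n_i+\lambda)^2(m_i-n_i)\le\frac13(m_i+\lambda)^3-\frac13(n_i+\lambda)^3$. Therefore
$$\dot{\mathcal D}\le-\big(L^0(w)-\min L^0\big).\tag{8}$$
The loss $L^0$ is coercive and decreases along the flow. So the flow exists for all $t\ge0$, and integrating (8) gives $t\,(L^0(w_t)-\min L^0)\le\mathcal D(w_0)$. Part (a) concludes.

**(c)** The set $K=\{\mathcal D\le\mathcal D(w_0)+2\}$ is bounded, because $\delta_i\le\|w\|_F^2$. On $K$, each $\delta_i$ with $i\le s$ is then bounded away from zero. So $K$ is a compact subset of the open set on which $\mathcal D$ is smooth. The directions in (1) are bounded on $K$.

By Taylor's formula and (8), there is a constant $C$ such that, for small $h$ and $w_j\in K$,
$$\mathcal D(w_{j+1})\le\mathcal D(w_j)-h\big(L^0(w_j)-\min L^0\big)+h\chi_j+Ch^2,$$
where the $\chi_j$ are martingale differences with $|\chi_j|\le C$.

Stop the process at its first exit from $K$. Choose $\varepsilon$ small enough for the expansion to hold whenever $h\le\varepsilon$, and such that $C\varepsilon^2\le1$ and $C^2\varepsilon^2\le\delta$. By Kolmogorov's maximal inequality, with probability at least $1-\delta$ the stopped sums $h\sum\chi_j$ stay at most $1$ up to time $T$.

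On this event the iterates never leave $K$, and
$$h\sum_{j<T}\big(L^0(w_j)-\min L^0\big)\le\mathcal D(w_0)+2 .$$
Dividing by $hT=\varepsilon\sqrt T$ and applying (a) completes the proof. ∎
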